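# Online Resource Allocation with an Average Budget Constraint: Near-Optimal Regret for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online accept/reject decisions when the average cost of the accepted requests must stay below a target in every period. Ao, Chen, Simchi-Levi and Zhu (2024) showed that regret against the hindsight optimum can be of order $\sqrt T$, and is $O(\ln^2T)$ for a fixed finite set of request types. We determine the optimal regret, up to logarithmic factors, for every bounded i.i.d. arrival distribution, with one constraint and a known horizon $T$. We define an explicit quantity $\Phi_T$ from the dual prices of the fluid relaxation. Every policy, even one that knows the distribution, has regret at least $c\,\Phi_T-C\ln T$. A single policy that does not know the distribution has regret at most $C(1+\Phi_T)\ln T$. The constants depend only on a lower bound on the mean replenishment, and the policy needs only this bound and $T$. No density or non-degeneracy condition is used. For a fixed distribution the optimal regret is always $o(\sqrt T)$, no better rate holds for all distributions, and every exponent in $(0,1/2)$ occurs. The lower and upper bounds are each attained by some distribution.

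## 1. Introduction

Many allocation problems limit the average cost of accepted requests rather than total spending. A service paid per client must keep its cost per client below the payment. A sequential testing procedure must keep the average posterior null probability of its discoveries below a nominal level. Ao et al. (2024) model such requirements as a knapsack whose budget starts at zero, is replenished by cheap requests, and may never become negative.

Their results describe two extremes. A sequence of distributions depending on $T$ forces regret $\Omega(\sqrt T)$, while logarithmic safety buffers give $O(\ln^2T)$ for a known distribution with finite support. For continuous distributions estimated from data they propose a heuristic. They ask whether a fixed continuous distribution admits polylogarithmic regret or forces regret $\Omega(\sqrt T)$.

We address the general question behind this one. Given an arbitrary distribution, how much must an online policy lose, and can one policy nearly attain that loss on all distributions?

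### 1.1. Main Contributions

All results concern one constraint, bounded i.i.d. arrivals and a known horizon. They are stated through the *price curve* $p(z)$, the fluid shadow price when the budget is required to grow at rate $z$.

1. **A formula for the optimal regret.** We define $\Phi_T$ as a sum over dyadic scales, with two terms at each scale. One is the cost of deciding on borderline requests. The other is the cost of keeping a buffer above zero. Theorems 1 and 2 place the optimal regret $\mathrm{Reg}^*_T$ between $c\,\Phi_T-C\ln T$ and $C(1+\Phi_T)\ln T$. The constants are uniform over distributions with mean replenishment at least $m$, so the distribution may depend on $T$.

2. **One policy for all distributions.** The Buffered Midpoint (BM) policy receives only $T$ and $m$. On every such distribution its regret is at most $C(\mathrm{Reg}^*_T+\ln T)\ln T$.

3. **The rates of fixed distributions.** No fixed distribution forces regret $\Omega(\sqrt T)$. However, unit rewards and a bounded cost density can produce any exponent in $(0,1/2)$, and can come arbitrarily close to $\sqrt T$ along a subsequence (Theorem 3).

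Table 1 evaluates the bounds for common shapes. We do not claim the exact order of the regret in its first four rows.

| Price curve near $z=0$ | $\Phi_T$ | Optimal regret |
|---|---|---|
| Constant (finite support, non-degenerate) | $O(1)$ | $O(\ln T)$ |
| One jump, otherwise constant (finite support, degenerate) | $\Theta(\ln T)$ | $O(\ln^2T)$ |
| $\lvert p(z)-p(0)\rvert\asymp\lvert z\rvert$ (uniform costs with positive mean) | $\Theta(\ln T)$ | $\Omega(\ln T)$ and $O(\ln^2T)$ |
| $\lvert p(z)-p(0)\rvert\asymp\lvert z\rvert^\gamma$, $0<\gamma<1$ | $\Theta(T^{(1-\gamma)/2})$ | $T^{(1-\gamma)/2}$ up to a factor $\ln T$ |
| A jump with growth $\lvert z\rvert^\gamma$ on both sides, $\gamma>0$ | $\Theta(T^{1/(2+2\gamma)})$ | $\Theta(T^{1/(2+2\gamma)})$ |

*Table 1. Consequences for a fixed distribution.*

### 1.2. Related Work

**Online allocation with replenishment.** Besides Ao et al. (2024), the closest work is Chen et al. (2026), who allow several resources and an unknown distribution. With three separate algorithms they obtain $\tilde O(\sqrt T)$ in general, $O(\log T)$ for non-degenerate finite support, and $O(\log^2T)$ for non-degenerate continuous distributions. They also give a degenerate instance of their model with regret $\Omega(\sqrt T)$. We treat one constraint, and our bounds match up to logarithms for each distribution separately.

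**Online allocation with a total budget.** Regret is bounded for finite support (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021) and logarithmic for regular continuous distributions (Lueker 1998). Besbes et al. (2022) found a spectrum of polynomial rates for classes of multisecretary instances, and Zhang (2026b) extended it to random consumption. The exponents in the fourth row of Table 1 are theirs. A gap in an otherwise regular support costs $\Theta(\log^2T)$ at the critical capacity (Besbes et al. 2022, Jiang et al. 2025, Zhang 2026a). The last row of Table 1 shows that gaps cost much more under the any-time constraint.

**Techniques.** Our regret decomposition combines the greedy principle of Edmonds (1970) with the compensated coupling of Vera and Banerjee (2021), a form of which is also used by Ao et al. (2024). Logarithmic buffers come from Ao et al. (2024). Our midpoint price serves the same purpose as the "conservativeness with respect to gaps" of Besbes et al. (2022), without having to locate gaps. The trade-off between buffer size and control cost goes back at least to Berry and Gallager (2002) in queueing.

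### 1.3. Notations

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on $m$ from Assumption 1, except in Section 4 and Appendix D, where they may depend on the fixed distribution. We write $f\asymp g$ if $cg\le f\le Cg$. Throughout, $T\ge2$.

## 2. Problem Setup

In period $t=1,\dots,T$ a request arrives with reward $r_t$ and *adjusted cost* $a_t$, which is its cost minus the target average times its weight. The decision maker sees $(a_t,r_t)$ and irrevocably chooses $X_t\in\{0,1\}$. The average budget constraint reads
$$B_0=0,\qquad B_t=B_{t-1}-a_tX_t\ge0\quad\text{for all }t.$$

**Assumption 1.** The pairs $(a_t,r_t)$ are i.i.d. with distribution $\mathcal D$ on $[-1,1]\times[0,1]$, and $\mathbb E[a^-]\ge m>0$.

Let $\mathrm{HO}_{\rm any}$ be the largest reward of a feasible $0/1$ sequence chosen in hindsight. The regret of a policy $\pi$ is
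$$\mathrm{Reg}_T(\pi)=\mathbb E\Big[\mathrm{HO}_{\rm any}-\sum_tr_tX_t\Big].$$
Let $\mathrm{Reg}_T^*$ be its infimum over non-anticipating, possibly randomized policies that know $\mathcal D$ and $T$. Accepting a request with $a_t\le0$ never hurts, so we consider only policies that always do so.

### 2.1. The Price Curve

Let $\theta_t=r_t/a_t$ if $a_t>0$, and $\theta_t=0$ otherwise. For each *level* $\lambda\ge0$ define
$$Z_t(\lambda)=a_t^--a_t^+\mathbf 1\{\theta_t>\lambda\},\qquad S_t(\lambda)=\sum_{i\le t}Z_i(\lambda),\qquad v(\lambda)=\mathbb E Z_1(\lambda).$$
Thus $S(\lambda)$ is the budget path under bid price $\lambda$ if feasibility is ignored. Its drift $v$ is nondecreasing and right-continuous, and $v(\lambda)\ge m-1/\lambda$. The price curve is
$$p(z)=\inf\{\lambda\ge0:v(\lambda)\ge z\},\qquad z<\mathbb E[a^-].$$
It is the smallest optimal dual price of the fluid program $\max\{\mathbb E[rx]:\mathbb E[ax]\le-z,\ 0\le x(a,r)\le1\}$. We have $p(z)\le\lambda$ exactly when $z\le v(\lambda)$. In particular, $p(m/2)\le\Lambda:=2/m$.

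### 2.2. Analysis Framework

A policy can deviate from bid price $\lambda$ in two ways:
$$\mathrm{Rej}_{\lambda,t}=a_t^+(1-X_t)\mathbf 1\{\theta_t>\lambda\},\qquad \mathrm{Acc}_{\lambda,t}=a_t^+X_t\mathbf 1\{\theta_t\le\lambda\}.$$
Write $\mathrm{Rej}_\lambda(s,t]$ and $\mathrm{Acc}_\lambda(s,t]$ for their sums over periods $s+1,\dots,t$. Then
$$B_t-B_s=S_t(\lambda)-S_s(\lambda)+\mathrm{Rej}_\lambda(s,t]-\mathrm{Acc}_\lambda(s,t].\tag{1}$$
Define the *loss at level $\lambda$* by
$$\rho_\lambda=\mathrm{Rej}_\lambda(0,T]+\min_{0\le t\le T}S_t(\lambda),\qquad\bar\rho(\lambda)=\mathbb E\rho_\lambda.$$
If $\tau$ attains this minimum, (1) gives
$$\rho_\lambda=\mathrm{Acc}_\lambda(0,\tau]+B_\tau+\mathrm{Rej}_\lambda(\tau,T]\ge0.\tag{2}$$

**Lemma 1.** *Let $V$ be the hindsight optimum with fractional decisions. For every policy and sample path,*
$$V-\sum_tr_tX_t=\int_0^\infty\rho_\lambda\,d\lambda.$$
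*Moreover, $0\le\mathbb E[V-\mathrm{HO}_{\rm any}]\le C$.*

To split the loss over time, set
$$Y_t=B_t+\min_{t\le i\le T}\big(S_i(\lambda)-S_t(\lambda)\big),\qquad \rho_\lambda(s,t]=\mathrm{Rej}_\lambda(s,t]+Y_t^--Y_s^-.$$
This quantity is additive over intervals, and $\rho_\lambda(0,T]=\rho_\lambda$.

**Lemma 2.** *We have*
$$\rho_\lambda(t-1,t]=\min\{\mathrm{Rej}_{\lambda,t},Y_t^+\}+\min\{\mathrm{Acc}_{\lambda,t},Y_t^-\}.\tag{3}$$
*With $\mathrm{Rej}=\mathrm{Rej}_\lambda(s,t]$ and $\mathrm{Acc}=\mathrm{Acc}_\lambda(s,t]$,*
$$\rho_\lambda(s,t]\le\min\{\mathrm{Rej}+\mathrm{Acc},\ \ \mathrm{Rej}+Y_t^-,\ \ \mathrm{Acc}+Y_t^+\},\qquad Y_t^+\le B_t.\tag{4}$$

Both lemmas are proved in Appendix A.

## 3. Near-Optimal Regret for Every Distribution

### 3.1. Two Sources of Regret

For $0<h\le m/4$, let $J(h)=p(h)-p(-h)$ and define
$$M(h)=\int_{-h}^h\min\{p(z)-p(-h),\ p(h)-p(z)\}\,dz,$$
$$G(h)=\inf_{2h\le w\le m/2}\left\{\frac{J(h)}{w}+\frac{p(w)-p(2h)}{h}\right\}.$$
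Let $\mathcal H_T$ be the set of powers of two in $[T^{-1/2},m/4]$, and put
$$\boxed{\ \Phi_T=\sum_{h\in\mathcal H_T}\left(\frac{M(h)}{h^2}+G(h)\right).\ }$$

Over $h^{-2}$ periods, the empirical drift fluctuates by about $h$. The hindsight price is therefore uncertain within $[p(-h),p(h)]$, and $M(h)$ is the loss per period on requests in that range.

Over the same periods, about $1/h$ units of demand must be refused to keep the budget nonnegative. A policy that restores its budget at rate $w$ needs a buffer of about $1/w$. It loses $J(h)$ per unit of buffer, and about $p(w)-p(2h)$ per unit refused. The term $G(h)$ is the best compromise.

**Theorem 1.** *Under Assumption 1,*
$$\mathrm{Reg}_T^*\ge c\,\Phi_T-C\ln T\qquad\text{and}\qquad \mathrm{Reg}_T^*\ge c\sum_{h\in\mathcal H_T}\frac{M(h)}{h^2}-C.$$

The term $C\ln T$ is needed. For unit rewards and equally likely costs $\pm1$, the greedy policy has zero regret while $\Phi_T\asymp\ln T$.

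### 3.2. The Buffered Midpoint Policy

**Algorithm 1: Buffered Midpoint (BM).** *Input:* $T$ and $m$.

Set $\ell=32\ln T$ and $t_0=\lceil10^8\ell/m^2\rceil$. Define
$$N_k=T-t_k,\qquad n_k=\min\{t_k,\lfloor N_k/4\rfloor\},\qquad t_{k+1}=t_k+n_k,\qquad\delta_k=\sqrt{\ell/n_k}.$$
Block $k$ is $(t_k,t_{k+1}]$, and blocks are formed as long as $n_k\ge t_0$. Always accept requests with $a_t\le0$. Outside the blocks, reject all other requests. To break ties, add an independent uniform variable on $[0,1/T]$ to each $\theta_t$.

In block $k$, write $\delta=\delta_k$ and proceed as follows.

1. **Estimate the price curve.** Let $P(z)=\min\{8/m,\ \inf\{\lambda\ge0:S_{t_k}(\lambda)\ge zt_k\}\}$.

2. **Choose the base price.** Let $y_k=B_{t_k}/N_k$, and let $\xi_k$ be the midpoint of
$$I_k=[P(-y_k-40\delta),\ P(-y_k+40\delta)].$$

3. **Choose the buffer.** Let $Q_k=[q_k^-,q_k^+]=[P(-100\delta),P(8\delta)]$.
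   - *Type A.* If the midpoint of $Q_k$ is at least $P(3\delta)$, let $\beta_k$ be that midpoint and $w_k=2\delta$.
   - *Type B.* Otherwise let $\beta_k=P(w_k+\delta)$, where $w_k$ minimizes
   $$\frac{q_k^+-q_k^-}{w}+\frac{P(w+\delta)-q_k^+}{\delta}\quad\text{over }w\in[7\delta,m/2].$$

   In both cases set $L_k=\ell/w_k$.

4. **Decide.** In period $t$, buffer $j\in\{k-1,k\}$ is *active* if $B_{t-1}<L_j$. In block $0$ use only $j=0$. The price is the maximum of $\xi_k$ and the $\beta_j$ of the active buffers. Accept if $\theta_t$ exceeds the price and $a_t\le B_{t-1}$.

The minimum in step 3 is attained because $P$ is nondecreasing and left-continuous. The numerical constants are chosen for the proof and are not tuned for practice.

**Theorem 2.** *Under Assumption 1, $\mathrm{Reg}_T(\mathrm{BM})\le C(1+\Phi_T)\ln T$.*

Combining the two theorems gives the following guarantee.

**Corollary 1.** *For every $T$ and every $\mathcal D$ satisfying Assumption 1,*
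$$\mathrm{Reg}_T(\mathrm{BM})\le C\,(\mathrm{Reg}_T^*+\ln T)\ln T.$$

### 3.3. Main Idea of Proof

The fractional hindsight optimum has zero loss at all levels simultaneously. An online policy must trade levels against each other, and Appendix B proves two constraints on this trade.

First, two levels whose drifts have size at most $h$ and differ by $d$ have total expected loss at least $cd/h^2$. This yields the terms $M(h)/h^2$.

Second, a small loss at a level with drift $w>0$ limits how quickly the policy can restore a low budget. Each scale at which this limit applies adds a layer of width about $1/w$ to the buffer. Levels with drift near zero pay for all these layers. This yields the terms $G(h)$.

Appendix C shows that, up to a logarithm, there are no other obstructions. In each block of BM, levels far from the base price have zero loss. The remaining levels pay only for the midpoint rule and the two buffers.

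We use three properties of $M$. For an interval $I=[\alpha,\beta]$, let $d_I(\theta)=(\min\{\theta-\alpha,\beta-\theta\})^+$. Then
$$M(h)=\mathbb E\big[a^+d_{[p(-h),p(h)]}(\theta)\big],\tag{5}$$
$$M(h)\le\int_{p(-h)}^{p(h)}|v(\lambda)-x|\,d\lambda\qquad\text{for }|x|\le h,\tag{6}$$
and, for $-h\le z_1\le z_2\le z_3\le z_4\le h$,
$$M(h)\ge(z_3-z_2)\min\{p(z_2)-p(z_1),\ p(z_4)-p(z_3)\}.\tag{7}$$
Identity (5) holds because $\{z<\mathbb E[a^-]:p(z)>\lambda\}$ has length $\mathbb E[a^+\mathbf 1\{\theta>\lambda\}]$. For (6), bound the integrand of $M$ by its first entry when $z\le x$ and by its second entry otherwise, then apply Fubini's theorem. For (7), integrate over $[z_2,z_3]$ only.

## 4. Regret Rates for a Fixed Distribution

**Realizing a price curve.** Every nondecreasing, left-continuous $p:(-1/8,1/8)\to[1,2]$ is the price curve of an instance with unit rewards. Give the cost $1/p(z)$ probability $p(z)\,dz$. Spread the remaining probability, which is at least $1/2$, uniformly over an interval $[-b,0]$ chosen so that $\mathbb E[a^-]=1/8$. If $p(z)-cz$ is nondecreasing for some $c>0$, the cost has a bounded density.

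**Evaluating $\Phi_T$.** The first two rows of Table 1 follow directly from the definitions.

If $|p(z)-p(0)|\asymp|z|^\gamma$, then $M(h)\asymp h^{1+\gamma}$ and $G(h)\le J(h)/(2h)=O(h^{\gamma-1})$. This gives the next two rows. For example, unit rewards and costs uniform on $[-\alpha,1-\alpha]$, with $0<\alpha<1/2$, give $p(z)=(\alpha^2-2z)^{-1/2}$ near zero.

For the last row, suppose that for some $\gamma>0$ and all small $z>0$,
$$p(0+)>p(0),\qquad p(z)-p(0+)\asymp z^\gamma,\qquad p(0)-p(-z)=O(z^\gamma).\tag{8}$$
Then $M(h)=O(h^{1+\gamma})$. Comparing $w$ with $h^{1/(1+\gamma)}$ shows that $G(h)\asymp h^{-1/(1+\gamma)}$. Hence $\Phi_T\asymp T^{1/(2+2\gamma)}$.

The curves in the fourth row can be realized with a bounded cost density, and their exponents cover $(0,1/2)$.

**Theorem 3.**

*(a) Every fixed $\mathcal D$ satisfying Assumption 1 has $\mathrm{Reg}_T^*=o(\sqrt T)$. Conversely, for every sequence $\varepsilon_T\to0$, there is a fixed $\mathcal D$ with unit rewards and a bounded cost density such that $\mathrm{Reg}_T^*\ge\varepsilon_T\sqrt T$ for infinitely many $T$.*

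*(b) Under Assumption 1 and (8), $\mathrm{Reg}_T^*\asymp\Phi_T\asymp T^{1/(2+2\gamma)}$ as $T\to\infty$.*

*(c) There is a fixed $\mathcal D$ with $\Phi_T\asymp\ln T$ and $\mathrm{Reg}_T^*\asymp\ln^2T$ as $T\to\infty$.*

Part (b) attains the bound of Theorem 1, and part (c) attains the bound of Theorem 2. The logarithmic gap between them therefore cannot be closed in terms of $\Phi_T$. Part (c) is an analogue of the multisecretary lower bound of Zhang (2026a). The proof is in Appendix D.

## 5. Conclusion

With one average budget constraint, bounded i.i.d. arrivals and a known horizon, the price curve determines the optimal regret up to logarithmic factors. One policy attains this rate without knowing the distribution. The buffer it needs is logarithmic for a fixed finite set of types, but can be polynomial in general.

Three questions are not answered here. The first is whether a refinement of $\Phi_T$ gives the exact order for every distribution. The second is what replaces $\Phi_T$ when the horizon is unknown. The third concerns several constraints, where the decomposition into levels is unavailable.

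## Appendix A. Proof of Results in Section 2

### A.1. Proof of Lemma 1

Formulas (1) and (2) also hold for fractional decisions. The reward of any feasible sequence is $\sum_tr_t-\int_0^\infty\mathrm{Rej}_\lambda(0,T]\,d\lambda$. It therefore suffices to find a feasible fractional sequence with $\rho_\lambda=0$ for all $\lambda$.

Scan the requests in order and tentatively accept each one. Whenever the budget becomes negative, withdraw accepted positive cost, smallest ratio first, until the budget is zero. Withdrawals preserve the earlier constraints, so the final sequence $x$ is feasible.

Fix $\lambda$, and let $t$ be the last time at which cost with ratio above $\lambda$ is withdrawn, or $t=0$ if this never happens. Just after time $t$, the budget is zero and no positive cost with ratio at most $\lambda$ remains accepted. By (1), $S_t(\lambda)+\mathrm{Rej}_\lambda(0,T]=0$. Hence $\rho_\lambda=0$.

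We now round $x$. By (2) at level $\Lambda$, every fractional request with ratio above $\Lambda$ arrives by the time $\tau$ at which $S(\Lambda)$ is minimal. Dropping these requests loses at most $\tau$. Since $v(\Lambda)\ge m/2$, Hoeffding's inequality gives $\mathbb E\tau\le\sum_tte^{-tm^2/8}\le C$.

The other fractional requests have ratios $\Lambda\ge\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ in order of arrival. Otherwise, moving budget from an earlier one to a later one would improve $x$. Process them in order, carrying forward the budget released so far. Accept a request exactly when its fractional allocation plus the carry covers its cost.

This preserves feasibility, and the carry $e_i$ stays in $[0,1]$, with $e_0=0$. Summation by parts bounds the lost reward by $\sum_i\theta_{(i)}(e_i-e_{i-1})\le\Lambda$. ∎

### A.2. Proof of Lemma 2

By (1), $Y_{t-1}=\min\{B_{t-1},\,Y_t-\mathrm{Rej}_{\lambda,t}+\mathrm{Acc}_{\lambda,t}\}$. Since $B_{t-1}\ge0$,
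$$Y_{t-1}^-=(Y_t-\mathrm{Rej}_{\lambda,t}+\mathrm{Acc}_{\lambda,t})^-.$$
At most one of the two deviations is nonzero, and substitution gives (3).

The first bound in (4) follows from (3), and the second from the definition. For the third, (1) gives $Y_s\le Y_t-\mathrm{Rej}+\mathrm{Acc}$, so $Y_s^-\ge\mathrm{Rej}-\mathrm{Acc}-Y_t$. ∎

## Appendix B. Proof of Theorem 1

Fix any policy. Let $\mathcal F_t$ be its history after period $t$, and let $\mathcal R=\int_0^\infty\bar\rho(\lambda)\,d\lambda$. By Lemma 1, its regret is at least $\mathcal R-C$.

### B.1. Preliminaries

Consider a random walk with i.i.d. steps in $[-1,1]$ and drift $u$. Doob's inequality, and the supermartingale $e^{-2uS_t}$ when $u>0$, give
$$\mathbb E\max_{t\le n}(-S_t)\le nu^-+2\sqrt n,\qquad \mathbb E\sup_t(-S_t)\le\frac1{2u}\ \ \text{if }u>0.\tag{9}$$

**Lemma 3.** *There is $h_0=h_0(m)>0$ such that the following hold for $S=S(\lambda)$ whenever $|v(\lambda)|\le h\le h_0$.*

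*(a) If $h^{-2}/4\le n\le h^{-2}$, then $\mathbb P(S_n\le-13/h)\ge c$.*

*(b) If $n\le h^{-2}$ or $v(\lambda)=h$, then $\mathbb P(\min_{t\le n}S_t\ge-b)\ge chb$ for $0\le b\le1/h$.*

*Proof.* We have $\mathbb EZ^2\ge m^2$, so the variance is at least $m^2/2$ for small $h_0$. Part (a) follows from the Berry–Esseen theorem.

For (b), put $\kappa=3h/m^2\le1$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$, the process $e^{\kappa S_t}$ is a submartingale. Let $q$ be the probability that the walk, continued indefinitely, reaches $6/h$ before going below $-b$. Optional stopping gives $1\le qe^{\kappa(6/h+1)}+e^{-\kappa b}$, so $q\ge chb$.

By (9) and Markov's inequality, with probability at least $1/2$ the walk then falls by at most $6/h$ in the next $n$ steps. ∎

Future arrivals are independent of $\mathcal F_t$. Let $\underline S_n$ denote the minimum of an independent copy of $S(\lambda)$ over $n$ steps. Then (3) implies
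$$\mathbb E\big[\rho_\lambda(t-1,t]\mid\mathcal F_t\big]\ge\mathrm{Rej}_{\lambda,t}\,\mathbb P(\underline S_{T-t}\ge1-b)+\mathrm{Acc}_{\lambda,t}\,\mathbb P(\underline S_{T-t}\le-b),\tag{10}$$
evaluated at $b=B_{t-1}$.

We also use a discrete form of the Itô–Tanaka formula. Let $\psi\ge0$ be convex, nonincreasing and continuously differentiable on $[0,\infty)$, and let $g=-\psi'$. Put
$$\mu_t=\mathbb E[B_t-B_{t-1}\mid\mathcal F_{t-1}],\qquad D_t=\mathbb E[\psi(B_t)-\psi(B_{t-1})\mid\mathcal F_{t-1}]+g(B_{t-1})\mu_t.$$
Telescoping over any deterministic interval $W$ of periods gives
$$\Big|\mathbb E\sum_{t\in W}D_t-\mathbb E\sum_{t\in W}g(B_{t-1})\mu_t\Big|\le\psi(0).\tag{11}$$

The term $D_t$ is the conditional mean of a nonnegative Taylor remainder. The budget rises by $a_t^-$ whenever $a_t\le0$, and $\mathbb E[(a^-)^2]\ge m^2$. For $\psi_x(b)=((x-b)^+)^2/(2x)$ we therefore have
$$\frac{m^2}{2x}\mathbf 1\{B_{t-1}\le x-1\}\le D_t\le\frac1{2x}\mathbf 1\{B_{t-1}\le x+1\}.\tag{12}$$
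Write $\mathrm{occ}(E)=\mathbb E\,\#\{t\in W:B_{t-1}\in E\}$. Applying (11) and (12) to $\psi_{x+1}$ yields
$$\mathrm{occ}([0,x])\le Cx\Big(x+\mathbb E\sum_{t\in W}\mu_t^+\Big),\qquad x\ge1.\tag{13}$$

### B.2. Each Level Has a Window of Scarcity

Define the *scale* of a level by $\eta(\lambda)=\max\{|v(\lambda)|,T^{-1/2}\}$. Fix $\lambda$ with $\eta=\eta(\lambda)\le h_0$, and let $n=\lfloor\eta^{-2}/2\rfloor$. The *window* of $\lambda$ is $W=(s,s+n]$, where $s=0$ if $v(\lambda)>0$ and $s=T-2n$ otherwise. Put
$$\mathrm{rej}(E)=\mathbb E\sum_{t\in W}\mathrm{Rej}_{\lambda,t}\mathbf 1\{B_{t-1}\in E\},$$
and define $\mathrm{acc}(E)$ in the same way.

**Lemma 4.** *If $\bar\rho(\lambda)\le1/\eta$, then for some $c_1=c_1(m)>0$:*

*(a) $c_1/\eta\le\mathrm{rej}([0,\infty))\le C/\eta$;*

*(b) $\mathrm{rej}([x,\infty))\le C\bar\rho(\lambda)/(\eta x)$ for $2\le x\le1/\eta$;*

*(c) $\mathrm{acc}([0,1/\eta])\le C\bar\rho(\lambda)$;*

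*(d) $\mathrm{occ}([0,x])\le Cx/\eta$ for $1\le x\le1/\eta$.*

*Proof.* By (9), $\mathbb E\max_{s\le t\le T}(S_s-S_t)\le3/\eta$, so $\mathbb EY_s^-\le3/\eta$. Since $\mathrm{Rej}_\lambda(s,s+n]\le\rho_\lambda+Y_s^-$, the upper bound in (a) follows.

For the lower bound, we first show that $\mathbb EB_s\le6/\eta$. This is clear if $s=0$. Otherwise $v(\lambda)\le0$, and (1) gives
$$B_s\le\rho_\lambda+\max_{t\le s}(S_s-S_t)+\max_{s\le t\le T}(S_s-S_t).\tag{14}$$
The middle term has mean at most $2/\eta$, by time reversal and (9) applied to $-S$. This proves the claim.

Hence $B_s\le12/\eta$ with probability at least $1/2$. Independently, $S$ falls by at least $13/\eta$ over $W$ with probability at least $c$. When both events occur, (1) forces $\mathrm{Rej}_\lambda(s,s+n]\ge1/\eta$. This proves (a).

For $t\in W$ we have $T-t\ge n$, and either $T-t\le\eta^{-2}$ or $v(\lambda)=\eta$. Thus (b) and (c) follow from (10) and Lemma 3.

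Finally, $\mathbb E\sum_W\mu_t^+\le\eta n+\mathrm{rej}([0,\infty))\le C/\eta$, so (13) gives (d). ∎

### B.3. The Cost of Borderline Requests

**Lemma 5.** *There is $h_1=h_1(m)\in(0,h_0]$ such that, if $\lambda<\lambda'$ and $h=\max\{\eta(\lambda),\eta(\lambda')\}\le h_1$, then*
$$\bar\rho(\lambda)+\bar\rho(\lambda')\ge c\,\frac{v(\lambda')-v(\lambda)}{h^2}.$$

*Proof.* Work in the window of $\lambda$, with $\eta=\eta(\lambda)$. Let $x=\kappa/h\le\kappa/\eta$. We choose small constants $\kappa$ and $\kappa'$ below, and then $h_1$ so small that $\kappa'x\ge4$.

If $\bar\rho(\lambda)\ge\kappa x$, the claim follows from $v(\lambda')-v(\lambda)\le2h$. Otherwise Lemma 4 applies. Using (11) and (12) with $\psi_x$, together with (1), we obtain
$$\begin{aligned}\frac{\mathrm{occ}([0,x+1])}{2x}&\ge\frac12\mathrm{rej}([0,x/2))-\mathrm{acc}([0,x])-\eta\,\mathrm{occ}([0,x])-\frac x2\\&\ge\frac{c_1/2-C\kappa}{\eta}\ \ge\ \frac{c_1}{4\eta}\end{aligned}$$
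for small $\kappa$. By Lemma 4(d), we can choose $\kappa'$ so that $\mathrm{occ}([0,\kappa'x])\le c_1x/(4\eta)$. Therefore
$$\mathrm{occ}((\kappa'x,x+1])\ge\frac{c_1x}{4\eta}.$$

Consider a period counted here and a request with $\lambda<\theta_t\le\lambda'$. By (10) and Lemma 3(b), rejecting it causes expected loss at least $c\eta x\,a_t$ at level $\lambda$. By (10) and Lemma 3(a) at scale $h$, accepting it causes expected loss at least $c\,a_t\ge c\eta x\,a_t$ at level $\lambda'$.

Since $\mathbb E[a^+\mathbf 1\{\lambda<\theta\le\lambda'\}]=v(\lambda')-v(\lambda)$, the total loss is at least $cx^2(v(\lambda')-v(\lambda))$. ∎

We now sum over scales. Each summand of $\Phi_T$ is at most $C/h$, so scales above any fixed constant contribute $O(1)$.

For $h\in\mathcal H_T$ with $h\le h_1$, let $\mathcal L_h=[p(-h),p(h))$. Every $\lambda\in\mathcal L_h$ has $\eta(\lambda)\le h$. If $\mathcal L_h$ is empty, then $M(h)=0$. Otherwise choose $\lambda_h\in\mathcal L_h$ with $\bar\rho(\lambda_h)\le1+\inf_{\mathcal L_h}\bar\rho$.

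Fix $\lambda$ and put $R=1+\bar\rho(\lambda)$. For each $h$ with $\lambda\in\mathcal L_h$, Lemma 5 gives
$$e_h:=|v(\lambda)-v(\lambda_h)|\le CR\max\{\eta(\lambda),\eta(\lambda_h)\}^2.$$
There are two cases.

- If $\eta(\lambda_h)\le2\eta(\lambda)$, then $e_h/h^2\le CR\,\eta(\lambda)^2/h^2$.
- Otherwise $e_h\ge\eta(\lambda_h)/2$. This forces $1/h\le1/\eta(\lambda_h)\le CR$, and we use $e_h/h^2\le2/h$.

In each case the sum over $h$ is bounded by a geometric series, so $\sum_he_h/h^2\le CR$. Integrating over $\lambda\in[0,\Lambda]$ and using (6) yields
$$\sum_{h\in\mathcal H_T}\frac{M(h)}{h^2}\le C(1+\mathcal R).\tag{15}$$
This proves the second inequality of Theorem 1.

### B.4. The Cost of Buffers

Set $\kappa_0=m^2/32$ and $\bar w=\kappa_0/2$. Let $K\ge4$ be a power of two, depending only on $m$ and fixed below. Let $h_2=\min\{h_1,\bar w/K\}$.

For $h\in\mathcal H_T$ with $h\le h_2$, call a level $\lambda$ *$h$-protected* if
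$$v(\lambda)\ge Kh\qquad\text{and}\qquad\bar\rho(\lambda)\le\frac1{Kh}.$$
Let $w(h)$ be the minimum of $\bar w$ and the infimum of $v$ over the $h$-protected levels. Then $Kh\le w(h)\le\bar w$.

**Lemma 6.** *If $K$ is large enough, every level with $\eta(\lambda)\le h_2$ satisfies*
$$\sum\frac1{w(h)}\le C\bar\rho(\lambda),$$
*where the sum runs over $h\in\mathcal H_T$ with $\eta(\lambda)\le h\le h_2$ and $w(h)<\bar w$.*

*Proof.* Write $\eta=\eta(\lambda)$, and list the scales in the sum as $k_1>\dots>k_N$. We may assume $N\ge1$.

Choose $k_j$-protected levels $\lambda_j$ with drifts $u_j\le\min\{2w(k_j),\bar w\}$. A level protected at one scale is protected at all smaller scales, so we may take $u_1\ge\dots\ge u_N$. Since $k_j\ge2^{N-j}\eta$, the definition of $\rho$ and (9) give
$$\frac1{u_j}\le\frac{2^{j-N}}{K\eta},\qquad\mathbb E\,\mathrm{Rej}_{\lambda_j}(0,T]\le\bar\rho(\lambda_j)+\frac1{2u_j}\le\frac{2\cdot2^{j-N}}{K\eta}.\tag{16}$$

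Put $x_j=\sum_{i\le j}\kappa_0/u_i$ and $x=x_N$. Then $2\le x\le1/\eta$, and it suffices to prove $\bar\rho(\lambda)\ge cx$. We may therefore assume $\bar\rho(\lambda)\le1/\eta$ and work in the window $W$ of $\lambda$.

*The test function.* Let layer $j$ be $[x_{j-1},x_j)$ for $j<N$, and let layer $N$ be $[x_{N-1},\infty)$. Set $\omega(b)=u_j/(4\kappa_0)\le1/8$ on layer $j$, and define
$$g(b)=\exp\Big(\int_b^x\omega\Big),\qquad\psi(b)=\int_b^\infty g.$$
Then $g\ge1$ on $[0,x]$, $g\le e^{(N-j+1)/4}$ on layer $j$, and $g(b)\le2g(b+1)$. Because $e^{1/4}<2$, (16) gives $\psi(0)\le C/(K\eta)$. The constants in this proof do not depend on $K$.

Let $j(t)$ be the layer containing $B_{t-1}+1$. The function $\psi''=\omega g$ is nonincreasing, so
$$D_t\ge\frac{m^2}2\,\omega(B_{t-1}+1)\,g(B_{t-1}+1)\ge2u_{j(t)}\,g(B_{t-1}).$$
By (1), $\mu_t\le u_{j(t)}+\mathbb E[\mathrm{Rej}_{\lambda_{j(t)},t}\mid\mathcal F_{t-1}]$. Substituting both bounds into (11) and using (16), we get
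$$\mathbb E\sum_{t\in W}u_{j(t)}\,g(B_{t-1})\le\psi(0)+\sum_j2e^{(N-j+1)/4}\,\mathbb E\,\mathrm{Rej}_{\lambda_j}(0,T]\le\frac C{K\eta}.\tag{17}$$

*Few rejections occur below $x$.* For every $j$,
$$\mathrm{Rej}_{\lambda,t}\le a_t^+\mathbf 1\{\lambda<\theta_t\le\lambda_j\}+\mathrm{Rej}_{\lambda_j,t}.$$
The first term has mean $u_j-v(\lambda)\le2u_j$. Taking $j=j(t)$, we obtain from (16) and (17) that $\mathrm{rej}([0,x])\le C/(K\eta)$.

Fix $K$ so that this is at most $c_1/(2\eta)$. Lemma 4(a) then gives $\mathrm{rej}([x,\infty))\ge c_1/(2\eta)$, and Lemma 4(b) gives $\bar\rho(\lambda)\ge cx$. ∎

By (7), $h\min\{J(h),\,p(Kh)-p(2h)\}\le M(Kh)$. In the definition of $G(h)$, choose $w=2h$ if the first entry of this minimum is the smaller, and $w=w(h)$ otherwise. This gives
$$G(h)\le\frac{M(Kh)}{h^2}+\frac{p(w(h))-p(Kh)}h+\frac{J(h)}{w(h)}.$$
We sum the three terms over $h\in\mathcal H_T$ with $h\le h_2$.

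- The first sum is at most $C(1+\mathcal R)$ by (15).
- A level in $[p(Kh),p(w(h)))$ has $Kh\le v(\lambda)<w(h)$. It is therefore not $h$-protected, and $1/h<K\bar\rho(\lambda)$. Summing this geometric series for each level bounds the second sum by $2K\mathcal R$.
- Since $J(h)$ is the length of $\mathcal L_h$, Lemma 6 bounds the part of the third sum with $w(h)<\bar w$ by $C\mathcal R$. The rest is at most $|\mathcal H_T|\Lambda/\bar w\le C\ln T$.

Hence $\Phi_T\le C(\mathcal R+\ln T)$, which completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1. Reductions and Concentration

Tie-breaking amounts to raising each reward by at most $1/T$. This changes any total reward by at most $1$, each $p(z)$ by at most $1/T$, and $\Phi_T$ by $O(1)$. We work with the perturbed instance. Its rewards are at most $2$ and its drift $v$ is continuous, so $v(p(z))=\max\{z,v(0)\}$.

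If $T<t_0^2/\ell$, the regret is at most $2T\le C\ln T$. Assume otherwise. Then $n_0=t_0$, and $y_0\le2\sqrt{\ell/T}\le\delta_k$ for every $k$. The schedule satisfies
$$N_{k+1}\ge3n_k,\qquad\tfrac12\le n_{k+1}/n_k\le2,\qquad\delta_k\le10^{-4}m.$$

The schedule has two phases. In the first, $n_k=t_k\le T/5$, so $t_k$ doubles. In the second, $N_{k+1}\le0.8N_k$. Summing a geometric series in each phase gives
$$\sum_{j<k}\frac{\delta_jn_j}{N_{j+1}}\le3\sqrt{\ell/T}+6\sqrt{\ell/N_k}\le5\delta_k.\tag{18}$$

Let $h_k$ be the power of two in $[300\delta_k,600\delta_k)$, and put
$$\varphi_k=M(2h_k)/\delta_k^2+G(h_k).$$
Both $h_k$ and $2h_k$ belong to $\mathcal H_T$, and each value occurs for $O(1)$ blocks. Hence $\sum_k\varphi_k\le C\Phi_T$.

Let $\mathcal G$ be the event that, for all $0\le s<t\le T$ and $\lambda\in[0,\infty]$,
$$|S_t(\lambda)-S_s(\lambda)-(t-s)v(\lambda)|\le\sqrt{\ell(t-s)}.$$
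Take a grid of at most $T+1$ levels, including $0$ and $\infty$, on which $v$ increases in steps of at most $1/T$. By Hoeffding's inequality and a union bound, the inequality holds on the grid with half the right-hand side, except with probability $6/T$. Monotonicity in $\lambda$ extends it to all levels. Thus $\mathbb P(\mathcal G^c)\le6/T$, and $\mathcal G^c$ contributes $O(1)$ to the regret.

From now on we work on $\mathcal G$. In block $k$, for $z\le m/2+\delta_k$,
$$p(z-\delta_k)\le P(z)\le p(z+\delta_k).\tag{19}$$
The cap $8/m$ does not bind, because $p(3m/4)\le4/m+1$. In particular, $v(\beta_k)\ge w_k\ge2\delta_k$.

Also, a walk $S(\lambda)$ with drift at least $w>0$ never falls by more than $\max_i(\sqrt{\ell i}-wi)\le\ell/(4w)$.

### C.2. The Cost of a Type B Buffer

We claim that every type B buffer satisfies
$$\frac{\beta_k-q_k^-}{w_k}+\frac{\beta_k-q_k^+}{\delta_k}\le C\varphi_k.\tag{20}$$
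Drop the index $k$. Since $w\ge\delta$, the left side is at most twice the minimum in step 3 of Algorithm 1.

Put $A_1=p(4\delta)-p(-h)$ and $A_2=p(2h)-p(7\delta)$. The type B condition and (19) give $q^+-q^-\le2A_1\le2J(h)$ and $q^+\ge p(7\delta)$. By (7), $3\delta\min\{A_1,A_2\}\le M(2h)$.

If $A_1\le A_2$, the choice $w=7\delta$ has objective at most $M(2h)/\delta^2$. Otherwise, for any $w'\in[2h,m/2]$, the choice $w=w'-2\delta$ has objective at most
$$\frac{4J(h)}{w'}+\frac{p(w')-p(2h)}\delta+\frac{M(2h)}{\delta^2}.$$
Taking the infimum over $w'$ proves (20).

### C.3. Bounds on the Budget

*Lower bound.* Suppose buffer $j$ is in force throughout $(s,t]$. Considering the last time in $[s,t)$, if any, at which the budget is at least $L_j$ gives
$$B_t\ge\min\Big\{B_s+w_j(t-s)-\sqrt{\ell(t-s)},\ \ \tfrac34L_j-1\Big\}.$$
Since $(w_k-\delta_k)n_k\ge L_k$, it follows that
$$B_{t_{k+1}}\ge\tfrac34L_k-1.\tag{21}$$
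Applying the same bound in block $k+1$ gives $B_t\ge L_k/2-1\ge1$ there. In block $0$ we have $B_{t_0}\ge(m-\delta_0)t_0\ge L_0$, and again $B_t\ge1$. So no request in a block is refused for lack of budget.

*Upper bound.* Fix a block and abbreviate
$$n=n_k,\quad\delta=\delta_k,\quad y=y_k,\quad\xi=\xi_k,\quad N'=N_{k+1},\quad B'=B_{t_{k+1}},\quad Y'=Y_{t_{k+1}}.$$
By (19),
$$-y-41\delta\le v(\xi)\le\max\{v(0),\,-y+41\delta\}.\tag{22}$$

Both buffers satisfy $L_j+1\le\delta n$. After the last period with an active buffer, the budget follows the increments of $S(\xi)$. Whether or not such a period exists, this gives $B'\le yN'+((v(\xi)+y)^++2\delta)n$. Therefore
$$B'\le yN'+43\delta n\qquad\text{if }v(0)\le-y.\tag{23}$$

Let $z_k=\min\{y_k,v(0)^-\}$. If $v(0)>-y_k$, then $z_{k+1}\le v(0)^-=z_k$. Otherwise (23) gives $z_{k+1}\le z_k+43\delta_kn_k/N_{k+1}$. By (18), $z_k\le216\delta_k$.

Since $p$ vanishes on $(-\infty,v(0)]$, we have $p(-y_k-41\delta_k)=p(-z_k-41\delta_k)$. With (19), this shows that
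$$I_k\cup Q_k\subseteq E_k:=[p(-h_k),p(h_k)].\tag{24}$$
The interval $E_k$ is deterministic.

### C.4. The Loss in One Block

We bound $\rho_\lambda(t_k,t_{k+1}]$ using (4). In block $0$, omit all terms with index $k-1$.

**Levels below $I_k$.** Such a level has $v(\lambda)<-y-39\delta$, so (23) applies. Then
$$Y'\le B'+(v(\lambda)+\delta)N'\le43\delta n-38\delta N'<0.$$
The price always exceeds $\lambda$, so $\mathrm{Acc}=0$. The loss is zero.

For the other levels, define
$$e_t(\lambda,x)=a_t^+\mathbf 1\{\min(\lambda,x)<\theta_t\le\max(\lambda,x)\}.$$
This is the deviation at level $\lambda$ when the price is $x$. If $x$ is the midpoint of an interval $I$, then
$$\int_Ie_t(\lambda,x)\,d\lambda=a_t^+d_I(\theta_t).\tag{25}$$

**Case I: $y\ge20\delta$.** As long as no buffer is active, (22) gives $B_t\ge yN_k-(y+42\delta)n\ge18\delta n$. So no buffer ever becomes active, and $B'\ge yN'-42\delta n$.

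A level above $I_k$ has $\mathrm{Rej}=0$ and $v(\lambda)\ge-y+39\delta$. Hence
$$Y'\ge\min_{0\le i\le N'}\{y(N'-i)+39\delta i\}-42\delta n-\delta N'\ge5\delta N',$$
and its loss is zero.

By (4) and (25), the levels in $I_k$ lose at most $\sum_ta_t^+d_{I_k}(\theta_t)$ in total.

**Case II: $y<20\delta$.** For $j\in\{k-1,k\}$ we have $\delta_j/\delta\in[2^{-1/2},2^{1/2}]$. By (19),
$$q_j^-\le p(-61\delta)\le\min I_k,\qquad q_j^+\le p(19\delta)\le\max I_k.\tag{26}$$

*(i) Levels above $I_k$ with $\lambda\ge\max\{\beta_{k-1},\beta_k\}$.* Here $\mathrm{Rej}=0$, and $Y'\ge B'-L_k/4\ge0$ by (21). The loss is zero.

*(ii) Other levels above $I_k$.* By (26), these lie in $(q_j^+,\beta_j)$ for a type B buffer $j$. By (20), their total length is at most $C\delta(\varphi_{k-1}+\varphi_k)$. Each has drift at least $19\delta$, so $(Y')^-\le\delta n$.

Let $\tau$ be the last period of the block with an active buffer. If there is none, then $\mathrm{Rej}=0$. Otherwise (1) and (22) give
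$$\mathrm{Rej}\le\mathrm{Rej}_\xi(t_k,\tau]=B_\tau-B_{t_k}-\big(S_\tau(\xi)-S_{t_k}(\xi)\big)\le63\delta n.$$
Since $\delta^2n=\ell$, these levels lose at most $C\ell(\varphi_{k-1}+\varphi_k)$ in total.

*(iii) Levels in $I_k$.* Let $\sigma$ be the last period of the block in which a type B buffer with $\beta_j>\lambda$ is active. Then $B_\sigma\le2L_j$. If there is no such period, let $\sigma=t_k$, so that $(t_k,\sigma]$ is empty and has zero loss.

Apply the third bound of (4) up to $\sigma$ and the first bound afterwards. The price is always at least $\xi$, so $\mathrm{Acc}_{\lambda,t}\le e_t(\lambda,\xi)$. After $\sigma$, any price above $\lambda$ is either $\xi$ or a type A buffer price. Therefore
$$\rho_\lambda(t_k,t_{k+1}]\le\sum_te_t(\lambda,\xi)+\sum_{j\text{ of type A}}\mathbf 1\{\lambda<\beta_j\}\sum_te_t(\lambda,\beta_j)+\sum_{j\text{ of type B}}2L_j\mathbf 1\{\lambda<\beta_j\}.$$

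Now integrate over $I_k$. By (26), each indicator restricts $\lambda$ to $[q_j^-,\beta_j)$. Formula (25), applied to $I_k$ and $Q_j$, bounds the first two terms. By (20), each summand of the last term integrates to at most $2\ell(\beta_j-q_j^-)/w_j\le C\ell\varphi_j$.

**Wrap-up.** By (24), in both cases the integrated loss of the block is, on $\mathcal G$, at most
$$C\ell(\varphi_{k-1}+\varphi_k)+\sum_{t\in(t_k,t_{k+1}]}a_t^+\big(2d_{E_k}(\theta_t)+d_{E_{k-1}}(\theta_t)\big).$$
This expression is nonnegative on every path. By (5) and $n_k=\ell/\delta_k^2$, its expectation is at most $C\ell(\varphi_{k-1}+\varphi_k)$.

There are $O(t_0)$ periods outside the blocks. By (3), each has integrated loss at most $\int\mathrm{Rej}_{\lambda,t}\,d\lambda\le2$. Summing over time and applying Lemma 1 gives $\mathrm{Reg}_T(\mathrm{BM})\le C\ell(1+\Phi_T)$. ∎

## Appendix D. Proof of Theorem 3

Here $\mathcal D$ is fixed and known, $T$ is large, and $\ell=32\ln T$.

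### D.1. The Upper Bounds in (a) and (b)

If $v(0)>0$, accept every feasible request with positive ratio. Then $B_t\ge S_t(0)$, so the expected number of periods with budget below $1$ is bounded, and so is the regret. Assume from now on that $v(0)\le0$.

For $z\le m/2$, *rule $z$* accepts ratios above $p(z)$ and randomizes at ties so that the mean budget increment is $\mu=\max\{z,v(0)\}$. Under this rule, $\mathrm{Rej}_{\lambda,t}$ has mean $(\mu-v(\lambda))^+$ and $\mathrm{Acc}_{\lambda,t}$ has mean $(v(\lambda)-\mu)^+$.

Fix $\gamma>0$ and a large constant $K=K(\gamma)$. Put $L=T^{1/(2+2\gamma)}$ and $b_0=2K/m$. With $b=B_{t-1}$ and $n=T-t+1$, use the following policy.

- If $b<b_0$, reject all positive costs.
- If $b_0\le b<L$, use rule $z_t=K/b$. In all other periods set $z_t=0$.
- If $L\le b\le L+2\sqrt{\ell n}$, use rule $0$.
- Otherwise use rule $-8\sqrt{\ell/n}$, and call $t$ a *spending period*.

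**Path properties.** By Azuma's inequality, except with probability $O(1/T)$, the martingale $B_t-\sum_{i\le t}\mu_i$ changes by at most $\sqrt{\ell(t-s)}$ on every interval $(s,t]$. Two facts hold on this event.

First, the budget never falls below $L$ after a spending period. Just after such a period it exceeds $L+2\sqrt{\ell n}-1$, and its drift is nonnegative until the next one.

Second, if $v(0)<0$, then $B_T\le L+C\ell$. Indeed, if exactly $n$ periods follow the last non-spending period, then
$$B_T\le L+1+2\sqrt{\ell(n+1)}+\sqrt{\ell n}-\sum_{i\le n}\min\big\{8\sqrt{\ell/i},\,|v(0)|\big\}\le L+C\ell.$$

Let $\tau$ be the last period with $B_{\tau-1}<L$. By the first fact, $\sum_t\mu_t^+=\sum_{t\le\tau}\mu_t$ on this event. The latter sum is at most $L+1$ plus the maximal absolute value of the martingale. Doob's inequality and $\mathbb E\sum_t\mu_t=\mathbb EB_T\ge0$ now give
$$\mathbb E\sum_t|\mu_t|\le C\sqrt T.\tag{27}$$
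By (13) with $W=(0,T]$, we also have $\mathrm{occ}([0,2L+2])\le CL\sqrt T$.

**Visits to low budgets.** Let $g(b)=\big((1+b)^{-\gamma}-(2+2L)^{-\gamma}\big)^+$ and $\psi(b)=\int_b^\infty g$, so that $\psi(0)\le2L+1$. For $b<L$ we have $g(b)\ge(1-2^{-\gamma})(1+b)^{-\gamma}$. By Taylor's formula, for large $K$ the conditional mean increment of $\psi(B_t)$ is at most

- $-c$ when $b<b_0$;
- $-(1+b)^{-1-\gamma}$ when $b_0\le b<L$;
- $L^{-\gamma}|\mu_t|+CL^{-1-\gamma}\mathbf 1\{b\le2L+2\}$ when $b\ge L$.

Summing over $t$ and using $\sqrt TL^{-\gamma}=L$, we obtain
$$\mathbb E\sum_t\big(z_t^{1+\gamma}+\mathbf 1\{B_{t-1}<b_0\}\big)\le CL.\tag{28}$$

**Loss by level.** Put $\zeta(z)=p(z)-p(0+)$ for $z>0$, and $\zeta(0)=0$.

- For levels with $v(\lambda)>0$, use $\rho_\lambda\le\mathrm{Rej}_\lambda(0,T]$. Their total expected loss is at most $\mathbb E\sum_t\big(z_t\zeta(z_t)+\mathbf 1\{B_{t-1}<b_0\}\big)$.
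- For levels with $v(\lambda)=0$, on the event above we have $\mathrm{Acc}_\lambda(0,\tau]=\mathrm{Rej}_\lambda(\tau,T]=0$ almost surely. By (4), $\rho_\lambda\le L+1$.
- For levels with $v(\lambda)<0$, use $\rho_\lambda\le\mathrm{Acc}_\lambda(0,T]+B_T$. Only spending periods with $8\sqrt{\ell/n}>|v(\lambda)|$ contribute to the first term. With (27), its mean is at most $C\min\{\sqrt T,\ell/|v(\lambda)|\}$.

Levels of the last two kinds lie in $[0,\Lambda]$ and have $\rho_\lambda\le T$, so the exceptional event contributes $O(1)$. Hence
$$\mathrm{Reg}_T^*\le C(L+\ell)+\mathbb E\sum_tz_t\zeta(z_t)+C\int_{v(\lambda)<0}\min\Big\{\sqrt T,\frac\ell{|v(\lambda)|}\Big\}\,d\lambda.\tag{29}$$

Under (8), the middle term is $O(L)$ by (28). The levels with $-z\le v(\lambda)<0$ have length $O(z^\gamma)$, so the integral is $O(\ell\,T^{(1-\gamma)/2}+\ell^2)=o(L)$. With Theorem 1, this proves (b).

For an arbitrary fixed $\mathcal D$, take $\gamma=1$ and $w=T^{-1/8}$. Since $z\zeta(z)\le z\zeta(w)+\Lambda z^2/w$, (27) and (28) bound the middle term of (29) by $C\sqrt T\zeta(w)+CT^{3/8}=o(\sqrt T)$. The integral is $o(\sqrt T)$ by dominated convergence. This proves the first claim of (a).

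### D.2. The Lower Bound in (a)

Let $s_j=2^{-j-3}$ for $j\ge1$, and choose powers of two $h_j\downarrow0$. Realize, as in Section 4, the curve
$$p(z)=\frac54+z+\sum_js_j\big(\mathbf 1\{z>h_j/2\}-\mathbf 1\{z\le-h_j/2\}\big).$$
The cost has a bounded density, and $M(h_j)\ge s_jh_j$. At $T_j=h_j^{-2}$, Theorem 1 gives $\mathrm{Reg}^*_{T_j}\ge cs_j\sqrt{T_j}-C$. These constants are absolute, because $m=1/8$. It suffices to choose $h_j$ so small that $(\varepsilon_{T_j}+T_j^{-1/2})/s_j\to0$.

### D.3. Proof of (c)

Realize the curve $p(z)=5/4+z$ for $z\le0$ and $p(z)=2$ for $z>0$. Then $M(h)=h^2/2$ and $G(h)\asymp1$, so $\Phi_T\asymp\ln T$. Theorem 2 gives the upper bound.

For the lower bound, fix a policy. All levels in $[5/4,2)$ share one zero-drift walk $S^0$ and one expected loss $\bar\rho_0$. If $\bar\rho_0>T^{1/8}$, we are done by Lemma 1. Assume otherwise.

Let $k=\lfloor\kappa\ln T\rfloor$ for a small constant $\kappa$. We claim that
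$$\bar\rho(5/4-\eta)>k/\eta\qquad\text{for all }\eta\in[T^{-1/3},T^{-1/4}].$$
Integrating this over $\eta$ gives regret at least $c\ln^2T$.

Suppose the claim fails at some $\eta$. The level $5/4-\eta$ has drift $-\eta$. Put $n=k\lfloor\eta^{-2}\rfloor$ and $s=T-n$. By (14) and (9), $\mathbb EB_s\le6k/\eta$. Consider three events:

1. $B_s\le12k/\eta$, and $S_s^0-\min_{t\le s}S_t^0>T^{2/5}$.
2. $S_T^0-S_s^0\le-13k/\eta$.
3. $\min_{s\le t\le T}(S_t^0-S_s^0)\ge-T^{2/5}$.

Event 1 has probability at least $1/2-o(1)$, by Markov's inequality and Donsker's theorem. Event 2 has probability at least $c^k\ge T^{-1/16}$ for small $\kappa$, by Lemma 3(a) applied to $k$ consecutive intervals. Event 3 fails with probability at most $\exp(-T^{4/5}/(2n))$, by Hoeffding's maximal inequality. This is negligible, because $n\le T^{2/3}\ln T$.

Events 2 and 3 are jointly independent of event 1, so all three occur with probability at least $cT^{-1/16}$. In that case $S^0$ attains its minimum before $s$, while (1) forces $\mathrm{Rej}_{5/4}(s,T]\ge k/\eta\ge T^{1/4}$. By (2), $\bar\rho_0\ge cT^{3/16}$. For large $T$ this contradicts $\bar\rho_0\le T^{1/8}$. ∎
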